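# A contrastive rule for meta-learning with optimal error in any number of phases

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns by minimizing a loss can estimate its own meta-gradient by learning twice and comparing the outcomes. When each learning phase ends within distance $\delta$ of its target, the theorem of Zucchet et al. bounds the resulting error by $O(\sqrt\delta)$. Higher-order finite differences raise the exponent towards 1, but they need smoother losses and never reach it. Here, we show that one additional phase squares the bound of Zucchet et al., giving error $O(\delta)$ under weaker assumptions than theirs. The new phase is driven by a residual measured from first derivatives, and it is solved no more accurately than the other two. With $N\ge3$ phases we obtain error $O(\delta^{(N+1)/4})$, and we prove that this exponent is optimal for every $N$ among deterministic rules that evaluate a bounded number of gradients. We also prove that bounded derivatives of all orders are worth at most one extra phase.

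## 1 Introduction

Scellier and Bengio [1] showed that a system which settles to an energy minimum can obtain a gradient by comparing two of its own equilibria. Zucchet, Schug, von Oswald, Zhao and Sacramento [2] carried this principle over to meta-learning, where an equilibrium is the outcome of a whole learning process. Their rule treats the learner as a black box. This suits biological and physical learners, whose dynamics cannot be differentiated and whose precision is limited.

Limited precision is costly for such a rule. A weak nudge is lost in the error $\delta$ of the learner, and a strong one leaves the regime of linear response. The main theorem of ref. [2] quantifies this conflict, and its best compromise is an error of order $\sqrt\delta$. How much more can be extracted from the same imprecise learner?

Here we answer this question with a rule that uses the learner to correct its own mistakes. The rule (1) runs forward in time; (2) evaluates only first derivatives, at a number of points independent of $\delta$; (3) stores a constant number of vectors; and (4) tolerates arbitrary, unrelated errors of size $\delta$ in its phases. It adds two operations to the original rule: reading the gradient with respect to the learned parameters, and applying a constant force to them. We show that neither can be dispensed with.

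Three phases bring the error down to $O(\delta)$, and from four phases on the meta-gradient is more accurate than the solutions the learner returns. Matching lower bounds determine the exact exponent for each number of phases.

## 2 Background and problem setup

**Problem setup.** We fix a task and meta-parameters $\theta$, and write gradients as columns. Let $\phi^*$ minimize the learning loss $L^{\rm learn}(\cdot,\theta)$. The meta-gradient $\nabla_\theta$ is the total derivative of the evaluation loss $L^{\rm eval}(\phi^*,\theta)$. With $H=\partial_\phi^2L^{\rm learn}(\phi^*)$, the implicit function theorem gives

$$\nabla_\theta=\partial_\theta L^{\rm eval}(\phi^*)+\partial_\phi\partial_\theta L^{\rm learn}(\phi^*)\,v^*,\qquad v^*:=-H^{-1}\partial_\phi L^{\rm eval}(\phi^*).\tag{1}$$

We call $\phi^*$ the *state* and $v^*$ the *response*. The augmented loss is $\mathcal L(\phi,\theta,\beta)=L^{\rm learn}+\beta L^{\rm eval}$. A rule may adaptively make two kinds of queries.

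- A **phase** specifies meta-parameters $\theta'$, a nudging strength $\beta$ and a vector $c$, the *tilt*. The learner returns an arbitrary point within distance $\delta$ of the minimizer of $\mathcal L(\phi,\theta',\beta)+c^\top\phi$.
- A **probe** specifies $(\phi,\theta')$. It returns the values and first partial derivatives of both losses, each with error at most $\xi$.

Ref. [2] treats derivatives as exact, which is the case $\xi=0$. At $\theta'=\theta$, we write $\hat\phi_\beta$ for the result of a phase with $c=0$, and $\hat\phi[c]$ for the result of a phase with $\beta=0$.

**Review of contrastive rules.** The estimate of ref. [2] is $\beta^{-1}(\partial_\theta\mathcal L(\hat\phi_\beta,\theta,\beta)-\partial_\theta\mathcal L(\hat\phi_0,\theta,0))$. Their Theorem 1 assumes that both losses are smooth and strongly convex, with Lipschitz second derivatives. It bounds the error by a constant times

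$$\mathcal B(\delta,\beta):=\frac{1+\beta}{\beta}\,\delta+\frac{\beta}{1+\beta}\;\ge\;2\sqrt\delta.\tag{2}$$

For small $\beta$, convexity of $L^{\rm eval}$ is known to be unnecessary [3]. Symmetric nudging [4] attains $O(\delta^{2/3})$ given one more derivative, as proved by Chayti and Jaggi [5]. Chen et al. [6] use differences of order $k$, with $k$ or $k+1$ phases and $k-1$ further derivatives. Balancing their $O(\beta^k)$ bias against $\delta/\beta$ yields $O(\delta^{k/(k+1)})$. To our knowledge these are the best rates available for a real-valued learner with arbitrary errors.

Holomorphic equilibrium propagation [7] removes the nudging bias by a contour integral. It needs complex states and holomorphic losses, and it retains the error of the learner. Kwon et al. [8] avoid amplifying errors by $1/\beta$ by coupling the iterations of the two phases, which requires control over the inside of the learner.

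**Review of implicit differentiation and refinement.** Implicit differentiation has error $O(\delta)$, provided that a separate solver finds $v^*$ to accuracy $\delta$ from Hessian-vector products [9]. Zucchet and Sacramento [10] point to this as a theoretical advantage over contrastive rules. Newton corrections reduce the dependence on the state error further [11, 12]. Hessian-vector products can be replaced by gradient differences [13, 14], but the iterative solver then uses a number of probes that grows with the accuracy. Recent sharp bounds for stochastic bilevel optimization [15, 16] count gradient samples, whereas we count runs of a learner.

Our construction borrows three ideas: iterative refinement, due to Wilkinson [17]; differentiation by tilting an objective, as in Domke [18]; and residuals computed from gradient differences, as in ref. [13].

## 3 Refined contrastive meta-learning

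In the original rule, $\beta$ has two roles. It sets how far the learner is displaced, and it is the step of a finite difference. We give the second role to a smaller parameter $h$. For a candidate state $x$ and response $v$, two probes provide the contrasts

$$D_\bullet(x,v):=\frac1h\Big(\partial_\bullet\mathcal L(x+hv,\theta,h)-\partial_\bullet\mathcal L(x,\theta,0)\Big),\qquad\bullet\in\{\theta,\phi\}.\tag{3}$$

The contrast $D_\theta$ estimates the meta-gradient. The contrast $D_\phi$ is close to $H(v-v^*)$, so it measures the mistake in $v$. A tilt $c$ displaces the learner by about $-H^{-1}c$, so tilting by $D_\phi$ produces the displacement that cancels this mistake. The three-phase rule is

$$v_1=\frac{\hat\phi_\beta-\hat\phi_0}{\beta},\qquad r=D_\phi(\hat\phi_0,v_1),\qquad v_2=v_1+\hat\phi[r]-\hat\phi_0,\qquad\widehat\nabla_\theta=D_\theta(\hat\phi_0,v_2).\tag{4}$$

Its first two phases are those of ref. [2], and it probes three points.

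With more phases, we rescale each residual to length $\sqrt\delta$ before using it as a tilt, and we correct the state as well as the response. For even $N$, one phase is shared between the two. Section S1 gives the schedule.

## 4 Models

We briefly specialize the rule to the two models of ref. [2].

### 4.1 Complex synapses

Here $L^{\rm learn}=l^{\rm learn}(\phi)+\frac12\sum_i\lambda_i(\omega_i-\phi_i)^2$ with $\lambda_i>0$, and $L^{\rm eval}$ does not depend on $\theta=\{\omega,\lambda\}$. A tilt $r$ is the same as temporarily replacing $\omega$ by $\omega-r/\lambda$. The third phase is therefore an ordinary run of the learner from a shifted consolidated state. The updates $-\widehat\nabla_\theta$ are

$$\Delta_\omega=\lambda v_2,\qquad\Delta_\lambda=v_2\big(\omega-\hat\phi_0-\tfrac h2v_2\big).$$

Given the loss gradients, each synapse computes these from its own variables.

### 4.2 Top-down modulation

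Here $\phi$ collects neuronal gains and thresholds, and $\theta$ the weights. A tilt is a constant external drive to the modulatory variables. The weight update is still a difference of two weight gradients.

## 5 Theoretical analyses

We assume a strongly convex learning loss with Lipschitz second derivatives, and an evaluation loss with Lipschitz first derivatives. Formal statements and proofs are in Section S2.

### 5.1 A third phase squares the meta-gradient error

**Theorem 1 (Informal).** *With exact probes and $h=(\beta/(1+\beta))^2$, rule (4) satisfies*
$$\|\widehat\nabla_\theta-\nabla_\theta\|\le C\,\mathcal B(\delta,\beta)^2.$$
*For $\beta=\sqrt\delta$ the error is $O(\delta)$.*

This removes the gap to implicit differentiation noted in ref. [10].

### 5.2 Refined contrastive meta-learning is optimal for every number of phases

Set $e_2=1/2$, and $e_N=(N+1)/4$ for $N\ge3$.

**Theorem 2 (Informal).** *Fix $N\ge2$ and $M\ge2N$, and let $\xi\le\delta$. As $\delta\to0$, the smallest worst-case error of a deterministic rule with $N$ phases and $M$ probes is*
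$$\Theta\big(\delta^{e_N}+\sqrt\xi\,\big).$$

The exponent can be read as follows. The first phase locates the state to within $\delta$. Each later phase reduces the product of the state and response errors by a factor $\sqrt\delta$. The meta-gradient depends on both, so the best one can do is to split the product $\delta^{(N+1)/2}$ evenly.

| Rule | Phases | Extra derivatives assumed | Error ($\xi=0$) |
|---|---|---|---|
| Forward contrast [2] | 2 | 0 | $\delta^{1/2}$ |
| Symmetric contrast [5] | 2 | 1 | $\delta^{2/3}$ |
| Order-$k$ contrast [6] | $k$ or $k+1$ | $k-1$ | $\delta^{k/(k+1)}$ |
| Refined contrast | 3 | 0 | $\delta$ (optimal) |
| Refined contrast | $N\ge3$ | 0 | $\delta^{(N+1)/4}$ (optimal) |

For a target error $\varepsilon$, the learner thus needs accuracy $\varepsilon^{4/(N+1)}$ in place of $\varepsilon^2$.

### 5.3 Additional smoothness is worth at most one phase

**Theorem 3 (Informal).** *Even if the derivatives of the losses of each order $j\ge2$ are bounded independently of $\delta$, every deterministic rule with $N$ phases and a fixed number of probes has worst-case error $\Omega(\delta^{(N+2)/4})$.*

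Our rule reaches this rate with $N+1$ phases and no extra smoothness.

## 6 Discussion

The square-root error of contrastive meta-learning is optimal for two phases under its original assumptions, but the same learner supports much more accurate estimates. With exact probes, once $\delta$ is below a threshold set by the conditioning of the problem, the error decreases geometrically with the number of phases.

What ultimately limits accuracy is the measurement of gradients. The term $\sqrt\xi$ is the familiar floor of forward differences (see also ref. [14]), and Theorem 2 shows that it cannot be avoided. Refinement therefore helps when a gradient can be measured more precisely than a minimum can be found. Stochastic training combined with a few full-batch gradients is one such case.

Our lower bounds cover deterministic rules, in a dimension proportional to the number of queries. They match the upper bounds in $\delta$ and $\xi$, but not in the constants. For infinitely smooth losses and $N\ge3$, the exact exponent remains open between $(N+1)/4$ and $(N+2)/4$. We have not tested the rule experimentally.

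---

# Supplementary Materials

Throughout, $0<\delta\le1$ and $\eta:=\sqrt\delta$. Norms of matrices and tensors are operator norms.

## S1 Definition of the $N$-phase rule

The first phase computes $\hat\phi_0$. Every later phase evaluates

$$S(r):=\frac{\|r\|}{\eta}\Big(\hat\phi\big[\eta r/\|r\|\big]-\hat\phi_0\Big),\qquad S(0):=0,$$

at some residual $r$. The rule maintains a pair $(x,v)$, initially $(\hat\phi_0,0)$. All derivatives below are those returned by probes.

- A **state step** is $x\leftarrow x+S(\partial_\phi L^{\rm learn}(x))$.
- A **response step** is $v\leftarrow v+S(D_\phi(x,v))$.
- The **short opening** is the first phase followed by one response step. It uses two phases.
- The **long opening** uses three phases. After the first, put $t=\eta^{3/2}$, $z=\hat\phi_0+S(\partial_\phi\mathcal L(\hat\phi_0,\theta,t))$ and $v=(z-\hat\phi_0)/t$. Take one response step, and then set $x=z-tv$.

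The long opening measures the combination $\phi^*+tv^*$. Its response step consequently improves the state too.

For $N=2$, run the short opening. For $N\ge3$, let $m=\lceil N/2\rceil$. Run the short opening if $N$ is odd and the long opening if $N$ is even, followed by $m-2$ state steps and then $m-1$ response steps. In all cases, output $\widehat\nabla_\theta=D_\theta(x,v)$. This takes exactly $N$ phases and at most $2N$ probes.

## S2 Theoretical results

### S2.1 Meta-gradient estimation error bounds

**Assumption 1.** $L^{\rm learn}$ is $C^2$ and $L^{\rm eval}$ is $C^1$. At the given $\theta$, as functions of $\phi$:

i. $\partial_\theta L^{\rm learn}$ and $\partial_\theta L^{\rm eval}$ are $B$-Lipschitz.

ii. Both losses are $L$-smooth, and $L^{\rm learn}$ is $\mu$-strongly convex.

iii. $\partial_\phi^2L^{\rm learn}$ and $\partial_\phi\partial_\theta L^{\rm learn}$ are $\rho$-Lipschitz.

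This is implied by Assumption 1 of ref. [2]. Let $G\ge\|\partial_\phi L^{\rm eval}(\phi^*)\|$, so that $\|v^*\|\le G/\mu$. The symbol $\lesssim$ hides a factor depending only on $(B,L,\mu,\rho,G)$, and never on $N$ or the dimension.

Phases use *admissible* nudging strengths: $|\beta|\le\mu/(2L)$, or any $\beta>0$ when $L^{\rm eval}$ is convex. The augmented loss is then $\mu/2$-strongly convex.

**Theorem 1 (Formal).** *Under Assumption 1, let $\beta>0$ be admissible, $0<h\le\beta/(1+\beta)$ and $\xi\le h^2$. Then rule (4) satisfies*
$$\|\widehat\nabla_\theta-\nabla_\theta\|\lesssim\mathcal B(\delta,\beta)^2+h.$$

For the lower bounds, let $\mathcal P$ be the family of problems

$$L^{\rm learn}=\ell(\phi)-\theta_1^\top\phi,\qquad L^{\rm eval}=\ell(\phi)+(a+\theta_2)^\top\phi,\tag{5}$$

considered at $\theta=(\theta_1,\theta_2)=0$. Here $a\in\mathbb R^n$ is a unit vector, and $\ell\in C^\infty(\mathbb R^n)$ satisfies $\frac12I\preceq\nabla^2\ell\preceq2I$ and $\|\nabla^3\ell\|\le1$. These problems satisfy Assumption 1 with $\mu=\frac12$, $L=2$ and $B=\rho=G=1$. They also satisfy the stronger assumption of ref. [2].

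We say that a rule *can be forced to err by* $\varepsilon$ if its error is at least $\varepsilon$ for some problem in $\mathcal P$ and some legal answers to its queries.

**Theorem 2 (Formal).** *Let $N\ge2$ and $0\le\xi\le\delta$.*

*(a) Under Assumption 1, there is a constant $C\ge1$, depending only on $(B,L,\mu,\rho,G)$, with the following property. If $\delta\le1/(64C)$, the rule of Section S1 with $h=\max(\delta^{e_N},\sqrt\xi)$ satisfies*
$$\|\widehat\nabla_\theta-\nabla_\theta\|\lesssim(C\delta)^{e_N}+\sqrt\xi.$$

*(b) There is an absolute constant $\epsilon>0$ such that, in dimension $n=3(M+N)+5$, every deterministic rule with at most $N$ phases and $M$ probes can be forced to err by*
$$\max\big\{(\epsilon/N)^{M+N+2}\,\delta^{e_N},\ \epsilon\sqrt\xi\big\}.$$

For fixed $N$, improving the exponent therefore takes $\Omega(\log(1/\delta))$ probes.

**Theorem 3 (Formal).** *There are absolute constants $\Lambda_j$ such that, in the setting of Theorem 2(b), the rule can be forced to err by $(\epsilon/(2N))^{M+N+2}\delta^{(N+2)/4}$ on a problem with $\|\nabla^j\ell\|\le\Lambda_j$ for all $j\ge2$.*

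The last statement shows that both of the operations we add are needed.

**Proposition 1.** *Let $\xi=0$, and consider a deterministic rule with any finite number of phases.*

*(a) If it makes $M$ probes and all its phases have $c=0$ and $\theta'=\theta$, it can be forced to err by $\epsilon^{M+2}\sqrt\delta$.*

*(b) If its probes read only derivatives in $\theta$, it can be forced to err by $\epsilon\sqrt\delta$.*

### S2.2 Proof of the upper bounds

For a pair $(x,v)$, write $p=\|x-\phi^*\|$ and $q=\|v-v^*\|$. Lemma 1 describes what a phase measures, Lemma 2 describes what a contrast measures, and Lemma 3 combines the two. They are proved in Section S2.4.

**Lemma 1.** *For every tilt $c$ and every admissible $\beta>0$,*
$$\text{(a)}\ \ \|\hat\phi[c]-\hat\phi_0+H^{-1}c\|\le2\delta+\frac{\rho}{2\mu^3}\|c\|^2,\qquad\text{(b)}\ \ \Big\|\frac{\hat\phi_\beta-\hat\phi_0}{\beta}-v^*\Big\|\lesssim\mathcal B(\delta,\beta).$$

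**Lemma 2.** *If $0<h\le1$ and $\xi\le h^2$, then*

*(a) $\|D_\theta(x,v)-\nabla_\theta\|+\|D_\phi(x,v)\|\lesssim p+q+h$;*

*(b) $\|D_\phi(x,v)-H(v-v^*)\|\lesssim(1+q)^2(p+h)$.*

**Lemma 3.** *There is $K\ge1$, depending only on $(B,L,\mu,\rho,G)$, such that the following hold whenever $0<h\le\eta$ and $\xi\le h^2$.*

*(a) A state step gives $p^+\le K\big((\eta+p)p+h\big)$.*

*(b) A response step gives $q^+\le K\big(\eta q+(1+q)^2(p+h)\big)$.*

*(c) After an opening, $p\le K(\eta^{\nu+1}+h)$ and $q\le K(\eta^\nu+h)$, where $\nu=1$ for the short opening and $\nu=3/2$ for the long one.*

*Proof of Theorem 1.* Write $\mathcal B=\mathcal B(\delta,\beta)$. By (2), $\delta\le\min(\mathcal B,\mathcal B^2)$ and $h\le\min(1,\mathcal B)$. Lemma 1(b) gives $\|v_1-v^*\|\lesssim\mathcal B$. Lemma 2, with $p\le\delta\le1$, then gives

$$\|r\|\lesssim\mathcal B,\qquad\|r-H(v_1-v^*)\|\lesssim(1+\mathcal B)^2(\delta+h)\lesssim\mathcal B^2+h.$$

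We decompose

$$v_2-v^*=H^{-1}\big(H(v_1-v^*)-r\big)+\big(\hat\phi[r]-\hat\phi_0+H^{-1}r\big).$$

The first term has norm $\lesssim\mathcal B^2+h$. By Lemma 1(a), the second has norm $\lesssim\delta+\|r\|^2\lesssim\mathcal B^2$. Lemma 2(a) at $(\hat\phi_0,v_2)$ concludes. ∎

*Proof of Theorem 2(a).* The choice of $h$ ensures $h\le\eta$ and $\xi\le h^2$. Set $C=K^2(1+2K)^2$. For $N=2$, the claim follows from Lemmas 3(c) and 2(a).

Let $N\ge3$, and note that $\nu+m-1=(N+1)/2$ for both parities. Put $\zeta=\sqrt{C\delta}=K(1+2K)\eta$, so that $\eta\le\zeta\le1/8$. After the opening, $p,q\le2K\eta\le1$.

If $p\le2K\eta$, a state step gives $p^+\le\zeta p+Kh\le2K\eta$. The condition thus persists, and after $m-2$ steps

$$p\le K\zeta^{m-2}(\eta^{\nu+1}+h)+2Kh\lesssim\zeta^{(N+1)/2}+h.$$

State steps do not change $q$, and response steps do not change $p$. If $q\le1$, a response step gives $q^+\le\zeta q+4K(p+h)\le5\zeta\le1$. This condition also persists, and after $m-1$ steps

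$$q\le K\zeta^{m-1}(\eta^\nu+h)+8K(p+h)\lesssim\zeta^{(N+1)/2}+h.$$

Since $\zeta^{(N+1)/2}=(C\delta)^{e_N}$, Lemma 2(a) concludes. ∎

### S2.3 Proof of the lower bounds

We build $\ell$ while answering the queries, following the resisting-oracle method [19]. Hiding a function behind a bounded coupling to a new coordinate is a device also used in refs. [8, 15, 16]. The argument specific to our problem tracks a $2\times2$ determinant, which measures what remains unknown about the state and the response jointly.

**Reduction.** For a problem (5), define the curve $\gamma$ by $\nabla\ell(\gamma(t))=ta$. Then $\gamma(0)=\phi^*$ and $\gamma'(0)=H^{-1}a$, so (1) becomes

$$\nabla_\theta=(\gamma'(0),\gamma(0)).\tag{6}$$

A probe at $x$ is determined by $\ell(x)$ and $\nabla\ell(x)$. A phase asks for the solution of $\nabla\ell(\phi)=b$, where $b=(\theta_1'-\beta(a+\theta_2')-c)/(1+\beta)$. By strong convexity, any $x$ with $\|\nabla\ell(x)-b\|\le\delta/2$ is a legal answer.

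**Lifts.** Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $(-2,2)$. Put $\varsigma_R(s)=s\chi(s/R)$ and $\varsigma=\varsigma_1$. Thus $\varsigma_R(s)=s$ for $|s|\le R$, and $|\varsigma_R(s)|\le\min(|s|,2R)$ everywhere.

We start from $\ell=\frac12\|\phi\|^2$. A *lift* selects a *block*, an $n\times2$ matrix $W$ whose orthonormal columns are orthogonal to $a$ and to all earlier blocks. Write $w=W^\top\phi$ and $u=a^\top\phi$, and let $y\in\mathbb R^2$ be the coordinates of $\phi$ in the preceding block. The lift adds to $\ell$ the term

$$T=\sum_{i=1}^2\Big(\tfrac12\psi_i^2-\psi_i\,\varsigma_{R_i}(w_i)\Big).$$

The *profile* $\psi=(\psi_1,\psi_2)$ is a smooth function of $(y,u)$, or of $u$ alone for the first lift. Together with the *widths* $R_i\in(0,1]$ and an amplitude $\alpha$, it must satisfy

$$\|\nabla^j\psi_i\|\le A_j\,\alpha R_i^{2-j}\qquad\text{for all }j\ge0.\tag{7}$$

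The $A_j$ are absolute constants, fixed large enough for the profiles listed below. This is possible because each listed component has the form $\alpha R_i^2f(y/R_i,u/R_i)$, where $f$ and its derivatives are bounded in terms of $\chi$ alone.

**Lemma 4.** *There is an absolute constant $\epsilon\in(0,1/16]$ with the following property. Let $N\ge1$ and $\alpha=\epsilon/N$. Consider any sequence of lifts in which at most $N+1$ profiles depend on $u$.*

*(a) The resulting $\ell$ defines a problem in $\mathcal P$. If all widths equal 1, then $\|\nabla^j\ell\|\le\Lambda_j$ for all $j\ge2$, with absolute constants $\Lambda_j$.*

*(b) A lift replaces $\gamma(t)$ by $\gamma(t)+W\psi(\gamma(t))$. In particular, $a^\top\gamma(t)=t$ throughout.*

*(c) Everywhere, $|T|$ and $\|\nabla T\|$ are at most $\frac12\max_iR_i^2$. Where $w=0$, we have $T=\frac12\|\psi\|^2$ and $\|\nabla T\|\le2(|\psi_1|+|\psi_2|)$.*

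For the latest block $W$, define the $2\times2$ matrix

$$Z=\big(W^\top\gamma(0),\ W^\top\gamma'(0)\big),$$

and call its first column $y^*$. By Lemma 4(b), row $i$ of the next matrix $Z^+$ consists of the value and the derivative of $\psi_i(\gamma(t))$ at $t=0$. This gives the last column of the following table.

| Profile | $\psi/\alpha$ | Widths | $Z^+/\alpha$ |
|---|---|---|---|
| start | $(1,\ \varsigma(u))$ | $1,1$ | $I$ |
| copy | $(\varsigma(y_1),\ \varsigma(y_2))$ | $1,1$ | $Z$ |
| first | $(\varsigma(y_1),\ \eta^2\varsigma(y_2))$ | $1,1$ | $\mathrm{diag}(1,\eta^2)Z$ |
| shrink, used if $\lVert y^*\rVert<2\eta$ | $(\varsigma(y_1),\ \eta\varsigma_{2\eta}(y_2))$ | $1,\eta$ | $\mathrm{diag}(1,\eta)Z$ |
| restart, used if $\lVert y^*\rVert\ge2\eta$ | $\chi(\lVert y-y^*\rVert/\eta)\,(\eta^2,\ \eta\varsigma_\eta(u))$ | $\eta,\eta$ | $\mathrm{diag}(\eta^2,\eta)$ |

We used that $\|Z\|\le\alpha<1$ holds by induction, so that $\varsigma$ acts as the identity near $y^*$. Every profile other than *start* vanishes where $y=0$. For *restart*, this follows from $\|y^*\|\ge2\eta$.

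*Proof of Theorem 2(b).* By appending dummy queries, we may assume that the rule makes exactly $N$ phases and $M$ probes. Let $\alpha=\epsilon/N$.

*The answers.* Apply *start*, and then treat each query as follows.

- For a probe at $x$, record $x$, apply *copy*, and answer exactly according to the new $\ell$.
- For a phase, solve $\nabla\ell(x)=b$ exactly with the current $\ell$, and record and return $x$. Rotate the basis of the latest block so that $y(x)=(0,s)$ with $s\ge0$. This leaves $\ell$ unchanged and multiplies $Z$ on the left by a rotation. If this is the first phase, apply *first*. Otherwise apply *shrink* or *restart*, according to $\|y^*\|$.

Each new block is chosen orthogonal to all recorded points, including the current one. Once the rule has produced its output, we form two final losses by one more lift, with the same block and with plus or minus the *copy* profile. The construction needs at most $1+2(M+N+2)+(M+N)=n$ dimensions. At most $N+1$ profiles depend on $u$, so Lemma 4 applies.

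*The answers are legal for both final losses.* A recorded point $x$ is orthogonal to the block created for its own query and to all later blocks. In every subsequent lift we therefore have $y(x)=w(x)=0$, and hence $\psi(x)=0$. By Lemma 4(c), those lifts change neither $\ell(x)$ nor $\nabla\ell(x)$. So the probe answers are exact.

For a phase, it remains to account for its own lift. Since $y_1(x)=0$, each of the three possible profiles satisfies $|\psi_1(x)|+|\psi_2(x)|\le4\alpha\eta^2$. Since $w(x)=0$, Lemma 4(c) gives $\|\nabla\ell(x)-b\|\le8\alpha\delta\le\delta/2$.

*The matrix $Z$ stays large.* Suppose that $k$ lifts have been made, of which $j\ge1$ belong to phases. We claim that

$$\|Z\|\ge\alpha^k\eta^{j-1},\qquad|\det Z|\ge\alpha^{2k}\eta^{j+1}.\tag{8}$$

Just after the first phase, $Z$ is $\alpha^k\,\mathrm{diag}(1,\eta^2)$ times a rotation, so (8) holds. Each later operation preserves it:

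- A rotation changes neither quantity.
- A *copy* multiplies them by $\alpha$ and $\alpha^2$.
- A *shrink* increases $j$ by one, and multiplies them by at least $\alpha\eta$ and by $\alpha^2\eta$.
- A *restart* sets them to $\alpha\eta$ and $\alpha^2\eta^3$. These values satisfy (8) because $j\ge2$ after a restart.

*Conclusion.* Before the final lift, $k=M+N+1$ and $j=N$. By (6) and Lemma 4(b), the two final meta-gradients are at distance $2\alpha$ times the Frobenius norm of $Z$. The rule gives the same output for both. Using $\|Z\|\ge|\det Z|^{1/2}$, on one of them its error is at least

$$\alpha\|Z\|\ge\alpha^{M+N+2}\max\big(\eta^{N-1},\eta^{(N+1)/2}\big)=\alpha^{M+N+2}\delta^{e_N}.$$

*The term $\sqrt\xi$.* Suppose $\xi>0$ and put $R=\sqrt\xi$. Consider the two losses obtained by a single lift with profile $\pm\epsilon(0,R\varsigma_R(u))$ and both widths $R$. Lemma 4 applies with $\alpha=\epsilon$. Answer every query as if $\ell=\frac12\|\phi\|^2$. By Lemma 4(c), values and gradients are off by at most $\xi/2\le\delta/2$, so all answers are legal for both losses. Their meta-gradients are at distance $2\epsilon R$. ∎

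*Proof of Theorem 3.* We repeat the construction using only profiles of width 1. Multiply the *start* profile by $\eta$, so that initially $Z=\alpha\eta I$. We will maintain $\|Z\|\le\eta/4$. Probes and the final lift are treated as before.

At every phase, after rotating so that $y(x)=(0,s)$, take $\psi_1=\alpha\varsigma(y_1)$ and

$$\psi_2=\begin{cases}\alpha\eta\,\varsigma(y_2)&\text{if }s\le\eta,\\[2pt]\alpha\eta\,\varsigma(y_2)\,(1-y_2/s)\,(1+\kappa\varsigma(u))&\text{if }s>\eta,\end{cases}\qquad\kappa:=\frac{Z_{22}}{s-Z_{21}}.$$

In the second case $\eta/s\le1$ and $|\kappa|\le1/3$. So (7) holds with width 1 in both cases. The profile vanishes where $y=0$. Moreover $\psi_1(x)=0$ and $|\psi_2(x)|\le\alpha\delta$. The answers are therefore legal by the previous argument.

Let $y_2(t)$ be the value of $y_2$ at $\gamma(t)$. Near $t=0$ we have $\psi_2(\gamma(t))=\alpha\eta\,y_2(t)f(t)$, where $f=1$ in the first case and $f(t)=(1-y_2(t)/s)(1+\kappa t)$ in the second. The choice of $\kappa$ makes $f'(0)=0$, and $f(0)\in[\frac34,\frac54]$. Hence

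$$Z^+=\alpha\,\mathrm{diag}\big(1,\eta f(0)\big)Z,$$

which preserves $\|Z\|\le\eta/4$. Before the final lift,

$$|\det Z|\ge\alpha^{2(M+N+1)}\eta^2(3\eta/4)^N.$$

The error on one of the two final problems is thus at least $\alpha|\det Z|^{1/2}\ge(\alpha/2)^{M+N+2}\delta^{(N+2)/4}$. Lemma 4(a) supplies the derivative bounds. ∎

*Proof of Proposition 1.* (a) Take $\alpha=\epsilon$, and begin with the profile $\alpha(\eta^2,\eta\varsigma_\eta(u))$, with both widths $\eta$. This gives $\|Z\|=\alpha\eta$. Treat probes and the final lift as in Theorem 2(b).

Every phase has $b=ta$ for some $t$. Answer it with $x=ta$, without a lift. This point is orthogonal to all blocks, so only the first lift affects the gradient there, and by at most $\delta/2$. The answer is therefore legal. After $M$ copies and the final lift, the error is at least $\alpha^{M+2}\eta$.

(b) Use the two single-lift losses from the end of the proof of Theorem 2(b), with $R=\eta$. The phase answers are still legal for both. The derivatives of (5) in $\theta$ do not depend on $\ell$, so these probes cannot distinguish the two problems. ∎

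### S2.4 Proof of technical lemmas

Write $g=\partial_\phi L^{\rm eval}(\phi^*)=-Hv^*$. Assumption 1.iii gives, for every $d$,

$$\|\partial_\phi L^{\rm learn}(\phi^*+d)-Hd\|\le\tfrac\rho2\|d\|^2.\tag{9}$$

**Proof of Lemma 1.** (a) Let $\phi^*+d$ be the exact tilted minimizer, at which $\partial_\phi L^{\rm learn}=-c$. Strong convexity gives $\|d\|\le\|c\|/\mu$. Then (9) gives $\|d+H^{-1}c\|\le\rho\|c\|^2/(2\mu^3)$. The two inexact solutions add at most $2\delta$.

(b) Let $\phi^*+d$ minimize the augmented loss. That loss is $\mu/2$-strongly convex and has gradient $\beta g$ at $\phi^*$, so $\|d\|\le2\beta G/\mu$. Stationarity and (9) give

$$\|Hd+\beta g\|\le\tfrac\rho2\|d\|^2+\beta L\|d\|\lesssim\beta^2.$$

Thus $\|d/\beta-v^*\|$ is $\lesssim\beta$, and it is also at most $3G/\mu$. Since $\min(1,\beta)\le2\beta/(1+\beta)$, it is $\lesssim\beta/(1+\beta)$. The inexact solutions add at most $2\delta/\beta$. ∎

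**Proof of Lemma 2.** Probe errors change a contrast by at most $(2+h)\xi/h\le3h$. We may therefore assume exact probes, in which case

$$D_\bullet(x,v)=\partial_\bullet L^{\rm eval}(x+hv)+\int_0^1\partial_\phi\partial_\bullet L^{\rm learn}(x+shv)\,v\,\mathrm ds.$$

All evaluation points lie within $p+h\|v\|$ of $\phi^*$, and $\|v\|\lesssim1+q$. Moving them to $\phi^*$ changes the right-hand side by at most

$$(B+L+\rho\|v\|)(p+h\|v\|)\lesssim(1+q)^2(p+h).$$

For $\bullet=\phi$ the result is $g+Hv=H(v-v^*)$, which proves (b). For $\bullet=\theta$ and $v=v^*$ it is $\nabla_\theta$, by (1). Together these prove (a) when $v=v^*$. The general case follows because, by (3), $D_\theta$ and $D_\phi$ are Lipschitz in $v$ with constants $2B$ and $2L$. ∎

**Proof of Lemma 3.** Lemma 1(a) with $\|c\|=\eta$ gives

$$\|S(r)+H^{-1}r\|\lesssim\eta\|r\|.\tag{10}$$

(a) The probed gradient $r$ satisfies $\|r\|\le Lp+\xi$ and, by (9), $\|r-H(x-\phi^*)\|\le\frac\rho2p^2+\xi$. With (10), this gives $p^+\lesssim\eta p+p^2+\xi$. Finally, $\xi\le h$.

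(b) With $r=D_\phi(x,v)$, write

$$v^+-v^*=H^{-1}\big(H(v-v^*)-r\big)+\big(S(r)+H^{-1}r\big).$$

The first term has norm $\lesssim(1+q)^2(p+h)$, by Lemma 2(b). The second has norm $\lesssim\eta(p+q+h)$, by (10) and Lemma 2(a).

(c) The short opening starts from $p\le\eta^2$ and $q=\|v^*\|\lesssim1$. Part (b) then gives $q\lesssim\eta+h$.

For the long opening, note that $\xi\le\delta\le t\le1$. The probed gradient $r$ of $\mathcal L(\cdot,\theta,t)$ at $\hat\phi_0$ satisfies

$$\|r-H(\hat\phi_0-\phi^*-tv^*)\|\le\tfrac\rho2\delta^2+Lt\delta+2\xi.$$

In particular $\|r\|\lesssim t$. Since $\delta^2\le t\delta\le\eta t$, (10) yields

$$\|z-\phi^*-tv^*\|\lesssim\eta t+\xi.\tag{11}$$

The vector $v=(z-\hat\phi_0)/t$ therefore has $q\lesssim\eta+\delta/t\lesssim\eta^{1/2}$. The response step is taken at $x=\hat\phi_0$, where $p\le\eta^2$, and by (b) it gives $q\lesssim\eta^{3/2}+h$. Applying (11) again, the new state $x=z-tv$ has

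$$p\lesssim\eta t+\xi+tq\lesssim\eta^{5/2}+h.$$

We take $K$ to be the largest of 1 and the constants hidden in (a), (b) and (c). ∎

**Proof of Lemma 4.** The $j$-th derivative of $\varsigma_R$ is at most an absolute constant times $R^{1-j}$. By (7) and the Leibniz rule, there are absolute constants $A_j'$ such that

$$\|\nabla^jT\|\le A_j'\,\alpha\max_iR_i^{3-j}\qquad\text{for all }j\ge0.\tag{12}$$

Choose $\epsilon\le1/16$ so that $\epsilon\max(A_0,A_1,A_0',\dots,A_3')\le1/8$.

(a) If the $k$-th profile does not depend on $u$, the $k$-th term depends only on blocks $k-1$ and $k$. Such terms with $k$ of the same parity act on mutually orthogonal subspaces, with projectors $P_k$. For $j\ge2$ and unit vectors $d_1,\dots,d_j$, the Cauchy–Schwarz inequality gives

$$\sum_k\prod_{i=1}^j\|P_kd_i\|\le\sum_k\|P_kd_1\|\,\|P_kd_2\|\le1.$$

So the $j$-th derivative of their sum has norm at most the largest individual norm.

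There are two parities and at most $N+1$ other terms. If $j\in\{2,3\}$, or if $j\ge2$ and all widths are 1, (12) now gives

$$\big\|\nabla^j\big(\ell-\tfrac12\|\cdot\|^2\big)\big\|\le(N+3)A_j'\alpha\le4A_j'\epsilon.$$

For $j=2,3$ this is at most $1/2$, so the problem lies in $\mathcal P$. We may take $\Lambda_j=1+A_j'$.

(b) Earlier terms do not depend on $w$. Hence $\ell(\phi)=\ell(\phi-Ww)+\frac12\|w\|^2$ before the lift, and $W^\top\gamma(t)=0$. On the open set where $|w_1|<R_1$ and $|w_2|<R_2$,

$$\ell(\phi)+T(\phi)=\ell(\phi-Ww)+\tfrac12\|w-\psi\|^2.$$

The point $\gamma(t)+W\psi(\gamma(t))$ lies in this set, because $|\psi_i|\le A_0\alpha R_i^2<R_i$. As $\psi$ does not depend on $w$, we have $w=\psi$ at this point. The gradient there is thus $(I-WW^\top)ta=ta$. By (a), no other point has this gradient.

(c) The first claim is (12) for $j=0,1$. Where $w=0$, we have $T=\frac12\|\psi\|^2$ and $\nabla T=\sum_i\psi_i(\nabla\psi_i-W_i)$, with $W_i$ the columns of $W$. The bound follows from $\|\nabla\psi_i\|\le A_1\alpha\le1$. ∎
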